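# Quasi-Polynomial Approximation of the Rectangular Partition Polytope via Thick Separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ be a rectangle with a finite set $P$ of points inside. The horizontal and vertical lines through $P$ form a grid that cuts $R$ into $N$ pieces. Meneses and de Souza studied the polytope of the partitions of $R$ into rectangles that are drawn on this grid and leave no point of $P$ inside a rectangle. Their objective was total length. We ask how well other objectives can be optimized over this polytope. Give each grid segment an arbitrary nonnegative price for being used and an arbitrary nonnegative penalty for being omitted. We find a partition within a factor $1+\varepsilon$ of the optimum in time $2^{(\log N/\varepsilon)^{O(1)}}$ times a polynomial in the input length. We also construct one linear relaxation of size $2^{(\log N/\varepsilon)^{O(1)}}$ whose gap is at most $1+\varepsilon$ for all these objectives at once. The main tool is a separator for disjoint rectangles that is thick enough to let two independent solutions be glued without drawing a new segment. Unless FPT = W[1], no approximation scheme runs in time $F(\varepsilon)N^{O(1)}$, even without penalties. Whether polynomial time suffices for each fixed $\varepsilon$ is left open.

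**Keywords:** Rectangular Partition, Polyhedral Combinatorics, Approximation Schemes, Extended Formulations, Separators.

## 1 Introduction

Consider a rectangle $R$ and a nonempty finite set $P$ of *terminals* in its interior. The axis-parallel lines through the terminals form the grid $\mathrm{GI}(P)$. A partition of $R$ into rectangles is *feasible* if it is drawn on this grid and no terminal is interior to one of its rectangles. Its incidence vector $x$ has $x_e=1$ for each grid segment $e$ that it uses. The problem RGP asks for a feasible partition of minimum length. It comes from the definition of routing channels in VLSI design [12].

Meneses and de Souza [16] introduced the convex hull $\mathcal P_R$ of the incidence vectors and found six classes of its facets. Neither this polytope nor their two integer programming models depend on the costs being lengths. Other costs are natural: a segment may cross a congested area, or it may belong to an earlier layout that one wishes to keep. This suggests the question that we study.

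*How well can one optimize over $\mathcal P_R$ when the costs are arbitrary, and how large a linear program is needed to approximate the polytope?*

We consider all objectives of the form

$$g(x)=\sum_e d_e x_e+\sum_e \bar d_e(1-x_e),\qquad d,\bar d\ge 0. \tag{1}$$

We call $d_e$ the *price* and $\bar d_e$ the *penalty* of $e$. Every linear function takes this form once its minimum over the unit cube is subtracted. Let $N$ be the number of pieces into which the grid cuts $R$, and let $0<\varepsilon\le1$. We prove three results.

1. Objective (1) can be minimized within a factor $1+\varepsilon$ in quasi-polynomial time (Corollary 5.1).
2. A single relaxation of $\mathcal P_R$, given by a linear program of quasi-polynomial size with auxiliary variables, has gap at most $1+\varepsilon$ for every objective (1) (Theorem 5.2).
3. The exponent of $N$ in the running time must grow as $\varepsilon$ decreases, unless FPT = W[1] (Theorem 6.1).

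The difficulty is that no segment can safely be added to a good solution, since any segment outside it may be very expensive. We therefore solve overlapping subproblems and overlay their solutions where they meet.

Section 2 reviews related work. Section 3 gives the definitions and the gluing lemma, and Section 4 proves the separator theorem. The algorithm and the linear program are in Section 5. Section 6 presents the lower bound, whose proof is completed in the Appendix. Section 7 lists open questions.

## 2 Previous Work: lengths, cuts and repairs

Lingas *et al.* [12] introduced minimum length rectangular partitions and proved that the problem is NP-hard in the presence of holes. Exact methods are developed in [16, 5]. For lengths, the best guillotine partition is within a factor 1.75 of the optimum [10]. Mitchell's $m$-guillotine method [17] gives a polynomial-time approximation scheme (PTAS); see [8, Chapter 5].

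These guarantees are proved by inserting new segments and charging their length to segments of an optimal solution. The argument fails for arbitrary prices. Put four terminals at the corners of a square, so that the grid has twelve segments. Give price 0 to the eight segments of a pinwheel around the square, and price 1 to the other four. The optimum is 0, but every feasible guillotine partition costs at least 1. We know of no earlier approximation scheme for arbitrary prices. Table 1 summarizes the situation.

| Objective | Guarantee | Time or size | Reference |
|---|---|---|---|
| Length | 1.75 | polynomial time | [10] |
| Length | $1+\varepsilon$ | polynomial time for fixed $\varepsilon$ | [17, 8] |
| Any objective (1) | $1+\varepsilon$ | quasi-polynomial time | Corollary 5.1 |
| All objectives (1) at once | gap $1+\varepsilon$ | quasi-polynomial size | Theorem 5.2 |

Table 1: Approximation guarantees.

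The closest technique is that of Adamaszek and Wiese [2], extended in [1]. They separate disjoint rectangles by a balanced polygon with few edges that crosses little weight. Guessing such polygons recursively gives a quasi-polynomial scheme for the maximum weight independent set of rectangles. A PTAS for that problem has recently been announced [11]. There, the crossed rectangles can be discarded. Bandyapadhyay, Bhowmick and Varadarajan [3] apply the method to convex decomposition, where the crossed pieces are repaired with new diagonals. We can neither discard nor repair, and so we need a stronger separator.

Our recursion follows [2], as does the idea of singling out the extreme rectangles that cross part of a coarse grid. The iterated refinement of that grid in Section 4, and its use for gluing, appear to be new. We turn the recursion into a linear program by the standard method of [13], and the convexity argument in Theorem 5.2 is in the spirit of [6].

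## 3 Definitions and Fundamental Results

We call the $N\ge4$ pieces of the grid *pixels*; they are the canonical rectangles of [16]. Two pixels are *adjacent* if they share a side, and that side is a *grid segment*. Logarithms are to base 2.

**Definition 3.1** *A* **box** *is a nonempty set of pixels whose union is a rectangle. A* **packing** *is a set of pairwise disjoint boxes. A family of boxes is* **hereditary** *if it contains every box that lies inside one of its members.*

There are at most $N^2$ boxes. Those with no terminal in their interior form a hereditary family $\mathcal F_P$. The feasible partitions are the packings in $\mathcal F_P$ that cover all pixels.

A set of grid segments has an *island* at an interior grid point if exactly one of its segments ends there. It has a *knee* if exactly two end there and they are perpendicular. We use two known results.

**Theorem 3.1** [16] *A set of grid segments is the set used by a feasible partition if and only if it has no knee, has no island, and has at least two segments at every terminal.*

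**Theorem 3.2** [15] *There is a constant $c_0$ with the following property. If an intersection graph of curves in the plane has $v$ vertices and $M$ edges, then its vertices can be divided into sets $A,B,S$ such that no edge joins $A$ to $B$, $|A|,|B|\le 2v/3$, and $|S|\le c_0\bigl(1+\sqrt M\log(M+2)\bigr)$.*

Theorem 3.2 improves a result of Fox and Pach [9]. It is stated in [15] for $M\ge2$, and the other cases are trivial.

As in the set partitioning model of [16], we charge costs to boxes. For a function $w$ on boxes and a packing $\mathcal A$, write $w(\mathcal A)=\sum_{a\in\mathcal A}w(a)$.

**Definition 3.2** *The* **overlay** *$\mathcal A\wedge\mathcal B$ of two packings is the packing formed by the nonempty sets $a\cap b$ with $a\in\mathcal A$ and $b\in\mathcal B$. A nonnegative function $w$ on boxes is* **regular** *if*
$$w(\mathcal A\wedge\mathcal B)\le w(\mathcal A)+w(\mathcal B)$$
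*for all packings $\mathcal A$ and $\mathcal B$.*

Let $e$ be a grid segment. Put $u_e(a)=1/2$ if the box $a$ contains exactly one of the two pixels at $e$, and $v_e(a)=1$ if it contains both. In all other cases these functions are zero.

**Proposition 3.1** *The functions $u_e$ and $v_e$ are regular. A feasible partition $\Pi$ with incidence vector $x$ satisfies $u_e(\Pi)=x_e$ and $v_e(\Pi)=1-x_e$. Hence $w=\sum_e(d_eu_e+\bar d_ev_e)$ is regular, and $w(\Pi)=g(x)$.*

**Proof:** Let $q,q'$ be the pixels at $e$. If $a\cap b$ contains $q$ but not $q'$, then so does $a$ or $b$. At most one box of the overlay contains $q$. The same statements hold with $q$ and $q'$ exchanged, so $u_e$ is regular. If $a\cap b$ contains both pixels, then so does $a$, and therefore $v_e$ is regular. Finally, $x_e=1$ exactly when $q$ and $q'$ lie in different boxes of $\Pi$. □

A *labeling* is a map $f$ from the pixels to $\{0,1,2,3\}$. A box is *smooth* for $f$ if the labels of any two of its pixels differ by at most one. The next lemma replaces the usual repair step.

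**Lemma 3.1** *Let $\mathcal F$ be a hereditary family of boxes that are smooth for $f$, and let $U$ be a set of pixels. Let $\mathcal A,\mathcal B\subseteq\mathcal F$ be packings that cover $U\cap\{f\le2\}$ and $U\cap\{f\ge1\}$, respectively. In polynomial time one can find a packing $\mathcal C\subseteq\mathcal F$ that covers $U$ and satisfies $w(\mathcal C)\le w(\mathcal A)+w(\mathcal B)$ for every regular $w$.*

**Proof:** Let $\mathcal A^\circ$ consist of the boxes of $\mathcal A$ that contain label 0, and let $\mathcal B^\circ$ consist of the boxes of $\mathcal B$ that contain label 3. Set
$$\mathcal C=\mathcal A^\circ\cup\mathcal B^\circ\cup\bigl((\mathcal A\setminus\mathcal A^\circ)\wedge(\mathcal B\setminus\mathcal B^\circ)\bigr).$$
By smoothness, $\mathcal A^\circ$ lies in $\{f\le1\}$ and $\mathcal B^\circ$ lies in $\{f\ge2\}$. The boxes of the overlay avoid both. Thus $\mathcal C$ is a packing, and $\mathcal C\subseteq\mathcal F$ by heredity.

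The pixels of $U$ with label 0 are covered by $\mathcal A^\circ$, and those with label 3 by $\mathcal B^\circ$. Any other pixel of $U$ lies in some $a\in\mathcal A$ and some $b\in\mathcal B$, and one of $a$, $b$, $a\cap b$ belongs to $\mathcal C$. The bound on $w(\mathcal C)$ follows by applying regularity to the overlay. □

## 4 Splitting a Packing: the thick separator

To use Lemma 3.1 we need a labeling with a short description for which the boxes of an unknown optimal solution are smooth. Both sides must be substantially lighter than the whole, and little weight may be common to them. We allow a few exceptional boxes.

**Definition 4.1** *A* **division** *groups the rows of pixels into intervals, called horizontal* **bands**, *and the columns into vertical bands. A* **cell** *is the intersection of a horizontal and a vertical band. The* **size** *of the division is the larger of the two numbers of bands.*

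**Definition 4.2** *A* **$k$-split** *is a pair $(X,f)$, where $X$ is a packing of at most $k$ boxes and $f$ is a labeling that is constant on each cell of some division of size at most $k$. A box* **respects** *the split if it is smooth for $f$ and disjoint from the boxes of $X$.*

There are $N^{O(k^2)}$ different $k$-splits.

**Theorem 4.1** *There is an absolute constant $\gamma$ with the following property. Let $\Pi$ be a nonempty packing whose boxes have positive integer masses $\nu(a)$, and put $W=\nu(\Pi)$. Let $0<\delta\le1/12$ and $k\ge(\log(W+1)/\delta)^\gamma$. Then there is a $k$-split $(X,f)$, with $X\subseteq\Pi$, that is respected by all boxes of $\Pi\setminus X$ and satisfies*
$$\nu(\Pi_0)\le\tfrac34W,\qquad \nu(\Pi_1)\le\tfrac34W,\qquad \nu(\Pi_0\cap\Pi_1)\le\delta W.$$
*Here $\Pi_0$ and $\Pi_1$ consist of the boxes of $\Pi\setminus X$ that meet $\{f\le2\}$ and $\{f\ge1\}$, respectively.*

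We first choose $X$ so that little mass can be reached from any pixel by passing through four other boxes. We then separate these small neighborhoods with Theorem 3.2.

### 4.1 Five nested divisions

Let $r\ge2$ be an integer, to be chosen later. Call a box of $\Pi$ *heavy* if its mass exceeds $W/r$. There are fewer than $r$ heavy boxes. Place the mass of each other box on one of its pixels, its *anchor*. A set of pixels is *light* if it carries mass at most $W/r$. Every single pixel is light.

To define the division $G_0$, scan the columns from left to right. For each $i=1,\dots,r-1$, the first column at which the accumulated mass reaches $iW/r$, if there is one, becomes a band by itself. The remaining maximal intervals are also bands. Treat the rows in the same way. Then $G_0$ has size less than $2r$, and each of its bands is light or one pixel thick. In particular, all its cells are light.

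For $t=0,1,2,3$ we refine $G_t$ to $G_{t+1}$. Take a horizontal band $H$ and two distinct vertical bands $V,V'$ of $G_t$. Consider the boxes of $\Pi$ that lie in $H$ and meet both $V$ and $V'$. They meet a common column, so they are ordered from bottom to top. If there are any, call the lowest and the highest the *guards* of $(H,V,V')$. Cut the whole grid along the top side of the lowest and along the bottom side of the highest. Do this for all triples, and also with horizontal and vertical exchanged.

If $G_t$ has size $s$, then $G_{t+1}$ has size at most $s+s^2(s-1)\le s^3$. Hence $G_4$ has size at most $(2r)^{81}$.

Let $X$ consist of the heavy boxes, the guards of all four rounds, and the boxes of $\Pi$ that meet two horizontal and two vertical bands of $G_4$. A box of the last kind has a crossing of two cuts in its interior. Therefore $|X|\le r^{O(1)}$. Call a pixel *free* if it lies in no box of $X$.

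**Lemma 4.1** *Let $C'$ be a cell of $G_{t+1}$, where $0\le t\le3$. There are at most five cells of $G_t$, one of them containing $C'$, and at most four light sets, called corridors, such that:*

*(i) every box of $\Pi\setminus X$ that meets $C'$ lies in the union of these cells and corridors;*

*(ii) every free pixel adjacent to a pixel of a corridor lies in that corridor or in one of these cells.*

**Proof:** The first cell is the cell $C=H\cap V$ of $G_t$ that contains $C'$. Let $H'\subseteq H$ be the horizontal band of $G_{t+1}$ that contains $C'$.

Suppose that a box of $\Pi\setminus X$ meets $C'$ and leaves $V$. It meets two vertical bands of $G_4$, so it lies in one horizontal band of $G_4$. Hence it lies in $H'$.

If some such boxes extend to the right of $V$, choose one, $b$, that reaches the rightmost possible vertical band $V^+$ of $G_t$. Since $b$ is not a guard, the guards of $(H,V,V^+)$ lie strictly below and strictly above $b$. The division $G_{t+1}$ has cuts along their facing sides. Thus all of $H'$ lies between them.

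Let the corridor $K$, possibly empty, consist of the pixels that are vertically strictly between these guards and horizontally strictly between $V$ and $V^+$. Take $H\cap V^+$ as a second cell. The part to the right of $V$ of every box under consideration lies in $K\cup(H\cap V^+)$.

A pixel outside $K$ that is adjacent to $K$ lies in a guard, in $C$, or in $H\cap V^+$. This gives (ii). Moreover, $H$ has at least three rows. So the band of $G_0$ containing $H$ is light, and hence so is $K$.

Repeat the construction to the left, and symmetrically upward and downward for the boxes that leave $H$. This gives (i). □

### 4.2 Neighborhoods and labels

An *atom* is a connected component, under adjacency, of the free pixels of a cell of $G_4$. A *route* is a walk on free pixels that is divided into *legs*, with consecutive legs sharing their end pixel. Each leg must lie in an atom or in a box of $\Pi\setminus X$. The *length* of the route is the number of legs of the second kind.

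**Lemma 4.2** *Let $0\le t\le4$. The pixels reachable from a given cell of $G_t$ by routes of length at most $t$ have total mass at most $(2\cdot5^t-1)W/r$.*

**Proof:** We use induction on $t$. A route of length zero stays in one atom, and the cells of $G_0$ are light. This settles $t=0$.

Now take a route of length at most $t+1$ from a cell $C'$ of $G_{t+1}$, and apply Lemma 4.1. If the route has length zero, it starts in one of the five cells. Otherwise, it stays in $C'$ until its first leg in a box. By (i), that leg ends in one of the five cells or in a corridor. By (ii), from there the route either ends in a corridor or reaches one of the five cells. In the latter case, the rest is a route of length at most $t$ from a cell of $G_t$.

The reachable mass is therefore at most $\bigl(5(2\cdot5^t-1)+4\bigr)W/r=(2\cdot5^{t+1}-1)W/r$. □

**Proof of Theorem 4.1:** If $X=\Pi$, take $f=0$. Otherwise some box is not heavy, so $W\ge r$.

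Form a graph on the atoms by joining two atoms when a box of $\Pi\setminus X$ meets both. For $a\in\Pi\setminus X$, let $\alpha(a)$ be the atom that contains its anchor. Let $D(a)$ be the union of the atoms at distance at most 2 from $\alpha(a)$.

The set $D(a)$ is connected. Indeed, it contains every box of $\Pi\setminus X$ that meets an atom at distance at most 1 from $\alpha(a)$. Represent $D(a)$ by a curve that walks between centers of adjacent pixels of $D(a)$ and visits all of them. The curves of $a$ and $b$ meet exactly when $\alpha(a)$ and $\alpha(b)$ are at distance at most 4.

Take $\nu(a)$ copies of the curve of each $a$. Their intersection graph has at most $W$ vertices. If the curves of $a$ and $b$ meet, then a route of length at most 4 joins their anchors. By Lemma 4.2, all degrees are at most $1249\,W/r$. Theorem 3.2 now gives sets $A,B,S$ of copies with
$$|S|\le c_1Wr^{-1/2}\log(W+1),$$
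where $c_1\ge1$ is an absolute constant. Choose $r=\lceil(c_1\log(W+1)/\delta)^2\rceil$. Then $|S|\le\delta W$.

For an atom $\alpha$, let $\rho(\alpha)$ be its distance to the set $\{\alpha(a): a\text{ has a copy in }A\}$. This distance may be infinite. Give the pixels of $\alpha$ the label
$$f=\min\{3,\max\{0,\rho(\alpha)-1\}\},$$
and give label 0 to the pixels that are not free. The atoms met by a box of $\Pi\setminus X$ are pairwise joined, so every such box respects $(X,f)$.

If $a$ has a copy in $A$, then $\rho\le1$ on all atoms met by $a$. Thus $f=0$ on $a$, and $a\notin\Pi_1$. If $b$ has a copy in $B$, then $\rho(\alpha(b))\ge5$, so $\rho\ge4$ on all atoms met by $b$. Thus $f=3$ on $b$, and $b\notin\Pi_0$. Consequently,
$$\nu(\Pi_0)\le|A|+|S|,\qquad \nu(\Pi_1)\le|B|+|S|,\qquad \nu(\Pi_0\cap\Pi_1)\le|S|.$$
The required bounds follow because $2/3+\delta\le3/4$.

Finally, refine $G_4$ by cutting along all sides of the boxes of $X$. Each new cell lies in an atom or in a box of $X$, so $f$ is constant on it. This division has size $r^{O(1)}$, which proves the theorem for a suitable $\gamma$. □

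## 5 An Approximation Scheme and a Linear Formulation

Fix $0<\varepsilon\le1$. Let $h$ be the least integer with $(4/3)^h>4N/\varepsilon$, and put
$$\delta=\frac{\varepsilon}{12h},\qquad k=\Bigl\lceil\bigl(\log(4N/\varepsilon+1)/\delta\bigr)^\gamma\Bigr\rceil .$$

### 5.1 The algorithm

A *state* is a triple $(U,\mathcal F,j)$, where $U$ is a set of pixels, $\mathcal F$ is a hereditary family and $0\le j\le h$. If $U\neq\emptyset$ and $j\ge1$, the *options* of the state are the $k$-splits $(X,f)$ with $X\subseteq\mathcal F$. Other states have no options.

Given an option, let $U'$ be the part of $U$ not covered by $X$. Let $\mathcal F'$ be the hereditary family of the boxes of $\mathcal F$ that respect the split. The option has two *children*:
$$(U'\cap\{f\le2\},\ \mathcal F',\ j-1)\qquad\text{and}\qquad(U'\cap\{f\ge1\},\ \mathcal F',\ j-1).$$

**Definition 5.1** *A state with $U=\emptyset$ has one* **plan**, *the empty one. For any other state, a plan consists of an option and a plan for each of its children. For a plan $T$ and a box $a$, let $y^T_a$ be the number of options $(X,f)$ in $T$ with $a\in X$.*

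We write $wy=\sum_aw(a)y_a$.

**Lemma 5.1** *From a plan $T$ for $(U,\mathcal F,j)$ one can compute, in time polynomial in $N$ and $2^j$, a packing $\Pi^T\subseteq\mathcal F$ that covers $U$ and satisfies $w(\Pi^T)\le wy^T$ for every regular $w$.*

**Proof:** For the empty plan take the empty packing. Otherwise, obtain packings for the two children by induction. Lemma 3.1 glues them into a packing in $\mathcal F'$ that covers $U'$. Its boxes are disjoint from those of $X$, so we may add $X$. □

**Lemma 5.2** *Let $\Pi\subseteq\mathcal F$ be a packing that covers $U$, and let $w$ be any nonnegative function on boxes. Then $(U,\mathcal F,h)$ has a plan $T$ with $wy^T\le(1+\varepsilon)w(\Pi)$.*

**Proof:** Put $\lambda=\varepsilon w(\Pi)/(3N)$. For $a\in\Pi$, let $\nu(a)=\lfloor w(a)/\lambda\rfloor+1$, or $\nu(a)=1$ if $\lambda=0$. Since $|\Pi|\le N$, we have
$$w(a)\le\lambda\nu(a),\qquad \nu(\Pi)\le4N/\varepsilon,\qquad \lambda\nu(\Pi)\le(1+\varepsilon/3)w(\Pi).$$

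We prove the following claim by induction on $j$. *Suppose that $\Pi'\subseteq\Pi$ lies in the family of a state with last entry $j$, covers its pixels, and has $\nu(\Pi')<(4/3)^j$. Then the state has a plan $T$ that uses only boxes of $\Pi$ and has $\nu y^T\le(1+\delta)^j\nu(\Pi')$.*

If the state has no pixels, take the empty plan. Otherwise $\nu(\Pi')\ge1$, so $j\ge1$. Theorem 4.1, applied to $\Pi'$, gives an option $(X,f)$. The packings $\Pi_0$ and $\Pi_1$ lie in $\mathcal F'$, cover the pixels of the respective children, and have mass less than $(4/3)^{j-1}$. By induction there is a plan with
$$\nu y^T\le\nu(X)+(1+\delta)^{j-1}\bigl(\nu(\Pi_0)+\nu(\Pi_1)\bigr)\le(1+\delta)^{j-1}\bigl(\nu(\Pi')+\nu(\Pi_0\cap\Pi_1)\bigr).$$
The last expression is at most $(1+\delta)^j\nu(\Pi')$, which proves the claim.

Take $\Pi'=\Pi$ and $j=h$. Then $wy^T\le e^{\varepsilon/12}(1+\varepsilon/3)w(\Pi)\le(1+\varepsilon)w(\Pi)$. □

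**Theorem 5.1** *Let $U$ be a set of pixels, $\mathcal F$ a hereditary family that covers $U$, and $w$ a regular function with rational values. Among the packings in $\mathcal F$ that cover $U$, one of weight at most $1+\varepsilon$ times the minimum can be found deterministically in time $2^{(\log N/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

**Proof:** Expand $(U,\mathcal F,h)$ into the tree of all options and their children. This tree has $N^{O(k^2h)}=2^{(\log N/\varepsilon)^{O(1)}}$ nodes. Working from the leaves, find a plan $T$ that minimizes $wy^T$, and return $\Pi^T$. Lemmas 5.1 and 5.2 give the guarantee. □

**Corollary 5.1** *For rational $d,\bar d\ge0$, a feasible partition that minimizes (1) within a factor $1+\varepsilon$ can be found in the time of Theorem 5.1.*

**Proof:** Take all pixels, the family $\mathcal F_P$, and the function $w$ of Proposition 3.1. □

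The theorem also applies to a rectilinear polygon with point and polygonal holes drawn on a given grid. Take for $U$ the pixels of the polygon, and for $\mathcal F$ the boxes inside it with no terminal in their interior.

Some hypothesis on $w$ is necessary. It is NP-complete to decide whether a set of pixels can be tiled by horizontal and vertical bars of three pixels [4]. Give weight 0 to the bars inside the set and to single pixels outside it, and weight 1 to all other boxes. It is then NP-hard to decide whether the whole grid has a partition of weight zero.

### 5.2 One relaxation for all objectives

The tree of options does not depend on the costs. It therefore yields a description of the polytope up to a small error.

**Theorem 5.2** *For every $(R,P)$ and $0<\varepsilon\le1$ there is a polytope $\mathcal Q_\varepsilon$, the projection of a linear system with $2^{(\log N/\varepsilon)^{O(1)}}$ variables and constraints, such that:*

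*(i) $\mathcal P_R\subseteq\mathcal Q_\varepsilon$;*

*(ii) for every $x\in\mathcal Q_\varepsilon$ there is an $x'\in\mathcal P_R$ with $x'\le(1+\varepsilon)x$ and $\mathbf 1-x'\le(1+\varepsilon)(\mathbf 1-x)$.*

*In particular, $\min_{\mathcal Q_\varepsilon}g\le\min_{\mathcal P_R}g\le(1+\varepsilon)\min_{\mathcal Q_\varepsilon}g$ for every objective (1).*

**Proof:** Use the tree of Theorem 5.1, with all pixels and $\mathcal F_P$ at the root. Introduce a variable $z_{s,\sigma}\ge0$ for each state $s$ of the tree and each option $\sigma$ of $s$. Let $z(s)$ be 1 at the root, and otherwise the variable of the option that produced $s$. Impose
$$\sum_\sigma z_{s,\sigma}=z(s)\qquad\text{for each state } s \text{ with a nonempty set of pixels}, \tag{2}$$
$$y_a=\sum_{s}\ \sum_{\sigma=(X,f):\,a\in X}z_{s,\sigma}\qquad\text{for each box } a, \tag{3}$$
$$u_ey\le(1+\varepsilon)x_e,\qquad v_ey\le(1+\varepsilon)(1-x_e)\qquad\text{for each grid segment } e. \tag{4}$$
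Let $\mathcal Q_\varepsilon$ be the projection on $x$. Constraints (4) imply $0\le x\le1$.

Let $\mathcal K$ be the set of vectors $y$ allowed by (2) and (3). Then $\mathcal K=\mathrm{conv}\{y^T\}$, where $T$ ranges over the plans of the root. Indeed, every plan gives a 0-1 solution of (2). Conversely, given $z$, build a random plan from the root down. At each state $s$ that is reached and has pixels, choose $\sigma$ with probability $z_{s,\sigma}/z(s)$. By (2), such a state has an option. Each pair $(s,\sigma)$ is used with probability $z_{s,\sigma}$, so $y$ is the expectation of $y^T$.

*Part (i).* Let $\Pi$ be a feasible partition, and let $y^\Pi$ be its indicator vector on boxes. We claim that some $y\in\mathcal K$ satisfies $y\le(1+\varepsilon)y^\Pi$. Otherwise, a hyperplane strictly separates $\mathcal K$ from the set $\{y:y\le(1+\varepsilon)y^\Pi\}$. This gives $w\ge0$ with $wy^T>(1+\varepsilon)w(\Pi)$ for every plan $T$, contrary to Lemma 5.2. By Proposition 3.1, this $y$ and the incidence vector of $\Pi$ satisfy (4). Convexity gives (i).

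*Part (ii).* Given $x\in\mathcal Q_\varepsilon$, write a corresponding $y$ as a convex combination $\sum_T\theta_Ty^T$. Let $x^T$ be the incidence vector of the feasible partition $\Pi^T$. Lemma 5.1, applied to $u_e$ and $v_e$, gives $x^T_e\le u_ey^T$ and $1-x_e^T\le v_ey^T$. By (4), the point $x'=\sum_T\theta_Tx^T$ has the required properties. □

Every inequality valid for $\mathcal P_R$ can be written as $g(x)\ge\beta$, with $g$ as in (1). The relaxation satisfies $g(x)\ge\beta/(1+\varepsilon)$. In this sense it approximates every facet of $\mathcal P_R$, whatever its support.

## 6 The Dependence on the Accuracy: a lower bound

In *Grid Tiling with $\le$* we are given nonempty sets $S_{ij}\subseteq\{1,\dots,s\}^2$ for $1\le i,j\le\kappa$. We must choose pairs $(\alpha_{ij},\beta_{ij})\in S_{ij}$ such that $\alpha_{ij}\le\alpha_{i+1,j}$ and $\beta_{ij}\le\beta_{i,j+1}$ whenever these are defined. The problem is W[1]-hard with parameter $\kappa$. Under the Exponential Time Hypothesis (ETH) it has no algorithm of time $F(\kappa)s^{o(\kappa)}$ for a computable $F$. See [14] and [7, Section 14.4].

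**Theorem 6.1** *Let $F$ be a computable function. Consider instances with no penalties and with integer prices at most $N$, in which terminals may share a grid line. Unless FPT = W[1], no algorithm finds a $(1+\varepsilon)$-approximate feasible partition in time $F(\varepsilon)N^{O(1)}$. Under ETH, none does so in time $F(\varepsilon)N^{o(1/\sqrt\varepsilon)}$.*

**Proof:** We give the reduction here and verify it in the Appendix.

*The template.* In the square $[0,10\kappa]^2$, draw the following *walls*, clipped to the square:

- for $1\le i<\kappa$ and $1\le j\le\kappa$, the segment $\{10i+(-1)^{i+j}\}\times[10j-11,\,10j+1]$;
- for $1\le i\le\kappa$ and $1\le j<\kappa$, the segment $[10i-11,\,10i+1]\times\{10j-(-1)^{i+j}\}$.

Around each interior point $(10i,10j)$, four walls form a pinwheel. The point $(10i-5,10j-5)$ lies in a rectangular face, which we call *room* $(i,j)$. Taking this point as the origin, draw four *arms* in the room:

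- from the west side of the room to $(1,-1)$, horizontally;
- from the south side to $(1,1)$, vertically;
- from the east side to $(-1,1)$, horizontally;
- from the north side to $(-1,-1)$, vertically.

Each arm ends on the next one, cyclically. Add a *bar* from $(-1,0)$ to $(1,0)$.

Every interior vertex of this template is a T-junction, where one segment, the *stem*, ends on another, the *head*. The junctions cut the segments into $B=\Theta(\kappa^2)$ pieces, called *links*.

*The grid and the prices.* Replace each interior line with an integer coordinate by $q=s^2$ close parallel lines. A junction becomes a *zone* of $q\times q$ grid points. A link becomes $q$ parallel paths, its *tracks*. On each track, one grid segment has price 1 and the others have price 0.

Inside a zone, the grid segments parallel to the head have price 0. Each line of the stem has price 0 from the side where it enters up to a prescribed line of the head, which we call its *reach*.

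List each $S_{ij}$, with repetitions, as $(\alpha_{ij}(\ell),\beta_{ij}(\ell))$ for $\ell=1,\dots,q$. Number the lines of an arm from the center of its room outward. Number the lines of a vertical wall from right to left, and those of a horizontal wall from top to bottom. Line $\ell$ of an arm of room $(i,j)$ reaches:

- line $\ell$ of the next arm;
- line $\alpha_{ij}(\ell)$ of the vertical wall, or line $\beta_{ij}(\ell)$ of the horizontal wall, on which the arm starts, if there is such a wall.

At all other junctions, every line of the stem reaches across the whole zone.

Put a terminal at an interior grid point of the first track of each bar. Enlarge the square by a thin strip on the left and another below. Extend its old left and bottom sides to full lines of price 0, and put terminals at all interior grid points of these two lines. The grid is now $\mathrm{GI}(P)$, and $N=O(\kappa^2s^4)$. Give all remaining segments price $B+1$, which is at most $N$.

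The Appendix shows that a feasible partition of price at most $B$ exists if and only if the tiling instance is solvable. Prices are integers, so an approximation with $\varepsilon=1/(B+1)$ decides the instance. Since $1/\sqrt\varepsilon=\Theta(\kappa)$, both assertions follow. □

## 7 Conclusions and Future Investigations

Near-optimal rectangular partitions on a grid can be found in quasi-polynomial time for arbitrary nonnegative prices and penalties. One linear program of quasi-polynomial size approximates all these objectives. The only property of the costs that we use is that an overlay costs no more than its two layers together.

The exponents in our bounds are very large, and we make no claim of practical efficiency. We have not obtained a PTAS. Theorem 6.1 allows one, and it would be interesting to know whether the methods of [11] can be combined with Lemma 3.1. It is also natural to ask whether the set partitioning relaxation of [16], which has polynomial size, has a bounded gap for arbitrary prices.

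## Appendix

**Completion of the proof of Theorem 6.1:** Suppose first that the tiling instance is solvable. Draw the four arms of each room on the line whose number indexes the chosen pair. Draw the wall to the east of room $(i,j)$ on line $\alpha_{ij}$, and the wall to its north on line $\beta_{ij}$. Draw each bar on its first line, and add the two lines along the old left and bottom sides.

The tiling inequalities ensure that every stem meets its head within its reach. By Theorem 3.1 the result is a feasible partition. It uses one track of each link, so its price is $B$.

Conversely, take a feasible partition of price at most $B$. It uses no segment of price $B+1$. Since it has no islands, every track is used entirely or not at all. By symmetry, we describe each zone with its stem entering from the left.

*Step 1: If a track at a zone is used, then some line of the head is used across the zone, together with both of its tracks.*

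Take the rightmost column of the zone that contains an end of a used segment. At such a point, the segment to the right is unused. As there is no knee or island, both vertical segments at that point are used. Repeating the argument up and down the column proves the statement.

*Step 2: Every link has exactly one used track.*

The terminal of each bar forces a track of that bar. By Step 1, once a link of a template segment has a used track, so do all links of that segment and of the heads on which it ends. Starting from the bars, this reaches all arms and then all walls. Each of the $B$ links therefore contributes at least 1 to the price, and hence exactly 1. By Step 1 again, the used tracks of each template segment lie on a single line.

*Step 3: At each junction, the line of the head is within the reach of the line of the stem.*

Suppose that a vertical segment of the zone is used outside the line of the head. By Step 1 it lies to the left of that line. Take the leftmost column with such a segment, and a maximal used vertical path in this column. By Step 2 the path cannot leave the zone.

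At each of its two ends, both horizontal segments are used. The left one continues straight out of the zone, because no vertical segment of the zone further left is used. This gives two used tracks in the link of the stem, contrary to Step 2.

Thus the stem runs straight to the line of the head. It does so on segments of price 0, which proves the statement.

By Step 3, the line number of each arm is at least that of the next arm. The four arms of room $(i,j)$ therefore use the same number $\ell_{ij}$. Let the wall between rooms $(i,j)$ and $(i+1,j)$ use line $\ell$. Step 3, applied to the two arms that meet this wall, gives
$$\alpha_{ij}(\ell_{ij})\le\ell\le\alpha_{i+1,j}(\ell_{i+1,j}).$$
The horizontal walls give the corresponding inequalities for $\beta$. The pairs indexed by the numbers $\ell_{ij}$ thus solve the tiling instance. □
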